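# Optimal iterative screening under covariate-dependent censoring in high-dimensional survival analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks how many times a marginal filter must be applied to ultrahigh-dimensional survival data when censoring depends on the covariates. We work in the accelerated failure time model with independent covariates, where one pass suffices under independent censoring. Let the nonzero coefficients have size at least $n^{-\tau}$ and let the censoring rate be at most $\pi$. For errors with a nondecreasing hazard, the number of passes necessary and sufficient for sure screening is, up to rounding,
$$\{1+o(1)\}\,\frac{\tau\log n}{\log\log n+\log(1/\pi)}.$$
The hazard condition is not needed when $\pi$ is fixed or polynomially small. The lower bound holds for all screening utilities, even those that use the previously retained covariates in an arbitrary way. In particular, no marginal index, including the Buckley–James index, gives sure screening under general covariate-dependent censoring. The upper bound is attained by an iterated Gehan filter that reweights pairs of subjects according to what earlier passes missed.

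## 1. Introduction

Forecasts of a survival response from ultrahigh-dimensional predictors are usually built in two steps. A marginal filter discards most of the predictors, and model selection or model averaging is then applied to the rest (Fan and Lv 2008; Ando and Li 2014). The second step cannot recover a predictor lost in the first. Yan et al. (2021) developed such a procedure for the accelerated failure time model. They proposed a marginal Buckley–James index so that the first step would tolerate censoring that depends on the covariates.

Many marginal filters are available for censored responses (Zhao and Li 2012; He, Wang, and Hong 2013; Song et al. 2014). Their guarantees typically restrict the censoring, or assume that every active covariate has a large population utility. Gorst-Rasmussen and Scheike (2013) derived sure screening from a covariance condition when censoring depends only on inactive covariates, and also treated additive hazards models for both times. They showed that unrestricted censoring confounds their statistic, and noted that its precise effect is hard to determine.

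The usual remedy for a weak marginal signal is to screen again, given the covariates already retained (Fan, Samworth, and Wu 2009; Fan, Feng, and Wu 2010; Sanyal and Prempeh 2026). The work closest to ours is that of Zhao and Li (2011, 2014), who screened with score statistics, including Gehan's, and proposed iterated versions. These iterations were designed to overcome correlation among the predictors. We know of no work asking how much iteration is forced by the censoring itself.

We answer this question with matching leading constants. There are three results. First, a simple censoring rule makes an active covariate exactly independent of the observed response. Second, a single censoring mechanism can force every iterative procedure to discover the active covariates one at a time. At any fixed censoring rate, about $\tau\log n/\log\log n$ passes are then needed. Third, a reweighted Gehan filter succeeds in this number of passes under every censoring mechanism. The standard analysis of greedy selection (Shalev-Shwartz, Srebro, and Zhang 2010), adapted in Lemma 3, gives only $O(\log n)$.

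Several ideas come from other fields. Counting adaptive rounds follows Balkanski and Singer (2018). The tridiagonal covariance in our lower bound resembles the worst-case quadratics of Nesterov (2004). The upper bound is a density increment argument in the manner of Roth (1953), with Riesz products as weights.

Section 2 sets out the model and the class of procedures. Section 3 gives the lower bound, and Section 4 the procedure that attains it. Section 5 concludes. The proofs are in the Appendix.

## 2. Models and Methods

Let $Y$ and $C\in(-\infty,\infty]$ be the log survival and censoring times, and let $X=(x_1,\ldots,x_p)^\top$. We observe $n$ independent copies of $(Y^*,\delta,X)$, where $Y^*=Y\wedge C$ and $\delta=I(Y\le C)$. As in Yan et al. (2021),
$$Y=X^\top\beta+\epsilon,\qquad \epsilon\text{ independent of }(X,C).\tag{1}$$
No model is assumed for $C$ given $X$. The active set is $\mathcal D=\{j:\beta_j\ne0\}$, and $\boldsymbol x_j$ is the $j$th column of the design matrix.

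An *$R$-pass screening procedure* produces sets $\emptyset=A_0\subset A_1\subset\cdots\subset A_R$. Pass $r+1$ has two steps.

*Step 1: Choose utilities.* Using the responses, the sets $A_0,\ldots,A_r$ and the columns in $A_r$, choose finitely many functions $\Psi(j,\boldsymbol x)$ and a quota for each. The quotas sum to at most $n$.

*Step 2: Rank and retain.* For each $\Psi$, add its quota of indices $j\notin A_r$ with the largest values of $\Psi(j,\boldsymbol x_j)$. Ties are broken by index.

Marginal screening is the case $R=1$. The class also contains conditional screening, iterative sure independence screening and forward selection. It covers threshold rules that keep at most $n$ covariates per pass, and rules with deletion steps, because later passes may ignore retained columns.

Fix $B\ge2$, $\pi_0<1$, $0<\tau<1/2$ and $\eta>0$. We use the following conditions.

* **(C1)** The $x_j$ are independent, with mean 0, variance 1, densities bounded by $B$, and $E\exp(x_j^2/B^2)\le2$.
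* **(C2)** $E|\epsilon|\le B$, and $\epsilon$ has a density $f\le B$ that is $B$-Lipschitz.
* **(C3)** $\|\beta\|\le2$, $|\mathcal D|\le s$, and $|\beta_j|\ge n^{-\tau}$ for $j\in\mathcal D$. Here $s\ge\log n$, $p\ge n\log^2n$ and $s\log p\le n^{1-2\tau-\eta}$.
* **(C4)** $P(\delta=0)\le\pi$, where $\pi=\pi_n\in(0,\pi_0]$.

Independence in (C1) ensures that any need for iteration is caused by censoring. Condition (C3) allows $p$ to grow exponentially in a power of $n$. Condition (C4) bounds only the overall rate, so some subgroups may be censored with certainty. The critical number of passes will be
$$r_n=\frac{\tau\log n}{\log\log n+\log(1/\pi)}.\tag{2}$$

Throughout, $\gamma\in(0,1)$ is fixed. The positive constants $c$ and $K$ may change from line to line, and all statements are for sufficiently large $n$. The constants, the threshold for $n$ and the $o(1)$ terms depend only on $(B,\pi_0,\tau,\eta,\gamma)$. For a vector $a$, we write $a_J$ for $a$ with its entries outside $J$ set to zero.

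## 3. Limits of Marginal Filters

### 3.1 The Buckley–James index

Let the $x_j$ be independent and uniform on $[-\sqrt3,\sqrt3]$, and let $Y=x_1+\pi x_2+\epsilon$ with $|\epsilon|\le1$. Put
$$C=\infty\ \text{ if }|x_1+\pi x_2|\le(1-\pi)\sqrt3,\qquad C=-5\ \text{ otherwise}.$$
Given $x_2$, the variable $x_1+\pi x_2$ is uniform on an interval of length $2\sqrt3$ that contains $[-(1-\pi)\sqrt3,(1-\pi)\sqrt3]$. Also $Y>-5$. Hence the censoring rate is $\pi$, and $(Y^*,\delta)$ is independent of $(x_2,\ldots,x_p)$. Under any marginal index with random tie-breaking, the rank of the active covariate $x_2$ among $x_2,\ldots,x_p$ is uniformly distributed.

The proof of Theorem 1(ii) in Yan et al. (2021) identifies the population Buckley–James index with $\operatorname{cov}(X^\top\beta,x_j)$. The example shows that this step fails in general. The reason is that the marginal error $Y-\beta_jx_j$ contains the other active covariates, so it need not be independent of $C$ given $x_j$.

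### 3.2 Theoretical property

In the example, $x_2$ becomes visible once $x_1$ has been retained. The next result shows that the hiding can be repeated.

**THEOREM 1.** *Let $X\sim N(0,I_p)$, let $f$ be any density satisfying (C2), and let $s,p$ be as in (C3). Suppose $1\le R\le(1-\gamma)r_n$. For every $R$-pass screening procedure, there are a vector $\beta$ satisfying (C3) and a censoring mechanism with $P(C=\infty\mid X)\ge1-\pi$ such that*
$$P(\mathcal D\subset A_R)\le K/(\log\log n)^2.$$

Every subject in this construction has probability at least $1-\pi$ of complete follow-up, so the obstacle is not a lack of positivity. The result also limits forecasting. When $\mathcal D\not\subset A_R$, any function of the retained covariates of a new subject has mean squared error at least $n^{-2\tau}$ for $E(Y\mid X)$. This applies to every model average built on those covariates, whatever its weights.

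## 4. Optimal Iterative Screening Procedure

### 4.1 Gehan estimation for the retained model

Write $\hat\epsilon_i(b)=Y_i^*-X_i^\top b$ and $Z_{ii'}=X_i-X_{i'}$, and put
$$\kappa_{ii'}(b)=\delta_{i'}I\{\hat\epsilon_{i'}(b)<\hat\epsilon_i(b)\}-\delta_iI\{\hat\epsilon_i(b)<\hat\epsilon_{i'}(b)\}.$$
For an even function $w$, the weighted Gehan score is
$$\widehat U(b,w)=\binom n2^{-1}\sum_{i<i'}w(Z_{ii'})\,Z_{ii'}\,\kappa_{ii'}(b).$$
Write $\widehat U(b)=\widehat U(b,1)$. Then $-\widehat U(b)$ is a subgradient of the convex Gehan loss (Fygenson and Ritov 1994; Jin et al. 2003),
$$\widehat G(b)=\binom n2^{-1}\sum_{i\ne i'}\delta_{i'}\{\hat\epsilon_i(b)-\hat\epsilon_{i'}(b)\}_+ .$$
After pass $r$, let $b_r$ minimize $\widehat G$ over vectors supported in $A_r$. This is a linear program, and $b_0=0$.

### 4.2 Weight construction for screening

Put
$$\lambda=\log\log n,\quad \ell=\lceil\lambda^3\rceil,\quad \Lambda=\lambda^2,\quad \sigma=e^{-3\lambda^2},\quad m=\lceil s/\sigma^2\rceil,$$
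and let $\chi(z)=\max\{-1,\min(1,z/\Lambda)\}$.

Call a set $\mathcal T=\{t_1<\cdots<t_k\}$ of nonnegative integers *$r$-admissible* if its elements are at least $\ell$ apart and $t_k+\ell\le r$. For $i=1,\ldots,k$, write $\hat\theta=b_{t_i+\ell}-b_{t_i}$ and $A=A_{t_i+1}$. With the convention $0/0=0$, define
$$v_i=\frac{\hat\theta_{A^c}}{\|\hat\theta_{A^c}\|},\qquad u_i=\Big(I-\sum_{i'<i}v_{i'}v_{i'}^\top\Big)\frac{\hat\theta_A}{\|\hat\theta\|}.\tag{3}$$
The vector $v_i$ estimates, in hindsight, the signal that pass $t_i+1$ missed. The vector $u_i$ estimates the direction that hid it. The corresponding weight is
$$w_{\mathcal T}(Z)=\prod_{i=1}^k\{1-\chi(u_i^\top Z)\chi(v_i^\top Z)\}.\tag{4}$$
The empty set is always admissible, with $w_\emptyset=1$.

*Pass $r+1$.* For each $r$-admissible $\mathcal T$ and each $b\in\{b_r,b_r+\sigma v_1,\ldots,b_r+\sigma v_k\}$, add the $m$ indices $j\notin A_r$ with the largest $|\widehat U_j(b,w_{\mathcal T})|$. Then compute $b_{r+1}$.

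The idea is as follows. To hide the direction $v_i$, censoring must leave more information in the pairs for which $u_i^\top Z$ and $v_i^\top Z$ have opposite signs. The weight (4) favors those pairs, which raises the average information per pair. That average is bounded, so only a limited amount of signal can be hidden over all passes.

### 4.3 Theoretical results of iterative screening

**THEOREM 2.** *Assume (C1)–(C4), and run the procedure for $R$ passes, with $R$ chosen in one of the following ways.*

*(i) $R=\lceil(1+\gamma)r_n\rceil$, if $\epsilon$ has a nondecreasing hazard.*

*(ii) $R=\big\lceil(1+\gamma)\tau\log n/\max\{\log\log n,\log(1/\pi)\}\big\rceil$, with no further condition.*

*(iii) $R=1$, if $C$ is independent of $X$.*

*Then, with probability at least $1-K/\log n$,*
$$\mathcal D\subset A_R,\qquad |A_R|\le s\,n^{o(1)},\qquad \|b_R-\beta\|^2\le n^{o(1)}\,\frac{s\log p}{n}.$$

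Each pass uses at most $R2^R=n^{o(1)}$ utilities, so the procedure belongs to the class of Section 2. It requires the sparsity bound $s$, but estimates neither $f$ nor the censoring distribution. The forecast $X^\top b_R$ recovers the conditional mean, up to the intercept, with mean squared error at most $n^{-2\tau-\eta+o(1)}$.

The hazard condition in (i) holds for the log-normal, log-logistic and Weibull models. Theorems 1 and 2 together give the following worst-case numbers of passes.

| Censoring | Passes necessary and sufficient |
|---|---|
| Independent of $X$ | $1$ |
| Covariate-dependent, $\pi=n^{-a}$ with $\tau/a$ not an integer | exactly $\lceil\tau/a\rceil$ |
| Covariate-dependent, $\pi=(\log n)^{-a}$, nondecreasing hazard | $\{\tau/(1+a)+o(1)\}\log n/\log\log n$ |
| Covariate-dependent, $\pi$ fixed | $\{\tau+o(1)\}\log n/\log\log n$ |

On the polynomial scale, a single pass is therefore enough when the censoring rate is below the smallest coefficient, and not when it is above. At a fixed censoring rate, the leading constant does not depend on the rate.

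## 5. Conclusions

Covariate-dependent censoring can defeat every marginal filter, even when the covariates are independent. Iteration repairs the failure, and (2) gives the number of passes required. The screened set can then be passed to a model averaging step such as that of Yan et al. (2021).

The results are asymptotic and worst-case. The lower bound uses early drop-out and geometrically decreasing coefficients. The tuning in Section 4.2 was chosen for the proof rather than for practical sample sizes, and we report no numerical study. If the hazard is not nondecreasing and $\log(1/\pi)$ has the same order as $\log\log n$, our bounds can differ by a factor of up to two. Closing that gap and allowing correlated covariates remain open.

## References

Ando, T., and Li, K. C. (2014), "A Model-Averaging Approach for High-Dimensional Regression," *Journal of the American Statistical Association*, 109, 254–265.

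Balkanski, E., and Singer, Y. (2018), "The Adaptive Complexity of Maximizing a Submodular Function," *Proceedings of the 50th ACM Symposium on Theory of Computing*.

Fan, J., Feng, Y., and Wu, Y. (2010), "High-Dimensional Variable Selection for Cox's Proportional Hazards Model," *IMS Collections*, 6, 70–86.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society*, Series B, 70, 849–911.

Fan, J., Samworth, R., and Wu, Y. (2009), "Ultrahigh Dimensional Feature Selection: Beyond the Linear Model," *Journal of Machine Learning Research*, 10, 2013–2038.

Fygenson, M., and Ritov, Y. (1994), "Monotone Estimating Equations for Censored Data," *The Annals of Statistics*, 22, 732–746.

Gorst-Rasmussen, A., and Scheike, T. (2013), "Independent Screening for Single-Index Hazard Rate Models with Ultrahigh Dimensional Features," *Journal of the Royal Statistical Society*, Series B, 75, 217–245.

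He, X., Wang, L., and Hong, H. G. (2013), "Quantile-Adaptive Model-Free Variable Screening for High-Dimensional Heterogeneous Data," *The Annals of Statistics*, 41, 342–369.

Jin, Z., Lin, D. Y., Wei, L. J., and Ying, Z. (2003), "Rank-Based Inference for the Accelerated Failure Time Model," *Biometrika*, 90, 341–353.

Nesterov, Y. (2004), *Introductory Lectures on Convex Optimization*, Kluwer.

Roth, K. F. (1953), "On Certain Sets of Integers," *Journal of the London Mathematical Society*, 28, 104–109.

Rudelson, M., and Vershynin, R. (2015), "Small Ball Probabilities for Linear Images of High-Dimensional Distributions," *International Mathematics Research Notices*, 2015, 9594–9617.

Sanyal, N., and Prempeh, P. N. (2026), "Structured Screen-and-Select for Ultra-High-Dimensional Variable Selection," arXiv:2609.24945.

Shalev-Shwartz, S., Srebro, N., and Zhang, T. (2010), "Trading Accuracy for Sparsity in Optimization Problems with Sparsity Constraints," *SIAM Journal on Optimization*, 20, 2807–2832.

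Song, R., Lu, W., Ma, S., and Jeng, X. J. (2014), "Censored Rank Independence Screening for High-Dimensional Survival Data," *Biometrika*, 101, 799–814.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Yan, X., Wang, H., Wang, W., Xie, J., Ren, Y., and Wang, X. (2021), "Optimal Model Averaging Forecasting in High-Dimensional Survival Analysis," *International Journal of Forecasting*, 37, 1147–1155; arXiv:1612.08365.

Zhao, S. D., and Li, Y. (2011), "Sure Screening for Estimating Equations in Ultra-High Dimensions," arXiv:1110.6817.

Zhao, S. D., and Li, Y. (2012), "Principled Sure Independence Screening for Cox Models with Ultra-High-Dimensional Covariates," *Journal of Multivariate Analysis*, 105, 397–411.

Zhao, S. D., and Li, Y. (2014), "Score Test Variable Screening," *Biometrics*, 70, 862–871.

## Appendix

Write $L=\log n$. Let $F$ be the distribution function of $\epsilon$, and let $S=1-F$.

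### Proof of Theorem 1

*A Gaussian chain.* Put $d=R+1\le L$ and $\rho=\pi/(400L)$. Let $\beta_j=\rho^{j-1}$ for $j\le d$, and $\beta_j=0$ on $\mathcal N=\{d+1,\ldots,p\}$. Since $R\log(400L/\pi)\le\tau L$, Condition (C3) holds.

Let $\xi_{d+1}=0$, and let $\xi_d,\ldots,\xi_1$ be independent centered normal variables with $\operatorname{var}\xi_j=1-\rho^2\operatorname{var}\xi_{j+1}$. Let $Q$ be the law of $X$ when
$$x_j=\xi_j-\rho\xi_{j+1}\qquad(j\le d)$$
and the other coordinates are independent $N(0,1)$ variables. Write $P_0=N(0,I_p)$.

Under $Q$, each $x_j$ is $N(0,1)$ and $X^\top\beta=\xi_1$. For $2\le j\le d$, the vector $(x_1,\ldots,x_{j-2},Y)$ is a function of $(\xi_1,\ldots,\xi_{j-1},\epsilon)$. Therefore
$$(x_j,X_{\mathcal N})\text{ is standard normal and independent of }(x_1,\ldots,x_{j-2},Y)\text{ under }Q.\tag{A.1}$$

*The censoring mechanism.* Under $Q$, the covariance matrix of $(x_1,\ldots,x_d)$ has eigenvalues in $[1-2\rho,1+2\rho]$. So $q=dQ/dP_0$ satisfies
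$$|\log q|\le2\rho\Big(\sum_{j\le d}x_j^2+d\Big).$$
On $\mathcal B=\{\sum_{j\le d}x_j^2\le40L\}$ this is at most $\pi/4$, and hence $\varphi_0=(1-\pi/2)q\in[1-\pi,1]$. Both $P_0(\mathcal B^c)$ and $Q(\mathcal B^c)$ are at most $P(\chi^2_d>20L)\le2^{d/2}e^{-5L}\le n^{-4}$.

Let $\varphi=\varphi_0$ on $\mathcal B$ and $\varphi=1$ elsewhere. Draw $X$ from $P_0$. Given $X$, set $C=\infty$ with probability $\varphi(X)$, and $C=-c_n$ otherwise, where $c_n$ is chosen so that $P(Y\le-c_n)\le n^{-4}$.

The law of $(X,Y^*,\delta)$ is then within $O(n^{-4})$, in total variation, of the signed measure
$$(1-\tfrac\pi2)\mathcal L_Q(X,Y,1)+\mathcal L_{P_0}(X,-c_n,0)-(1-\tfrac\pi2)\mathcal L_Q(X,-c_n,0),$$
where $\mathcal L$ denotes the law under the indicated distribution of $X$. Fix $2\le j\le d$. By (A.1), under each of these three laws $(x_j,X_{\mathcal N})$ is standard normal and independent of $W_j=(x_1,\ldots,x_{j-2},Y^*,\delta)$. It follows that the law of the $n$ observations of $(x_j,X_{\mathcal N},W_j)$ is within $O(n^{-3})$ of a probability law $P^{(j)}$ under which the columns in $\{j\}\cup\mathcal N$ are i.i.d. and independent of the observations of $W_j$.

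*One covariate per pass.* Present the columns to the procedure under a uniformly random relabeling. We continue to refer to them by their original numbers. For $2\le j\le d$, define the *$j$th restricted run* to consist of $j-1$ passes, where in pass $r$ only the columns in
$$\{1,\ldots,\min(r,j-2)\}\cup\{j\}\cup\mathcal N$$
are eligible.

This run retains at most $Rn$ columns and treats the labeled columns in $\{j\}\cup\mathcal N$ symmetrically. Under $P^{(j)}$ these labeled columns are exchangeable given the other inputs of the run. So, under the true law, the run retains $j$ with probability at most $Rn/(p-d+1)+O(n^{-3})$.

Suppose now that the actual run retains column $d=R+1$. Let $r$ be the first pass in which it retains a column $j$ with $r<j\le d$. Every column retained in an earlier pass was eligible in that pass of the $j$th restricted run. The two runs therefore agree through pass $r-1$. In pass $r$ they use the same utilities and quotas, and $j$ has fewer competitors in the restricted run. Hence that run also retains $j$. A union bound gives
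$$P(\mathcal D\subset A_R)\le R\Big\{\frac{Rn}{p-d+1}+O(n^{-3})\Big\}\le K/(\log\log n)^2.$$
This is an average over relabelings, so the bound holds for at least one fixed relabeling. ∎

### Lemmas for Theorem 2

From now on, expectations of scores and weights refer to a fresh pair of subjects, with data-dependent vectors held fixed. Put
$$Z=X_1-X_2,\qquad \zeta_i=C_i-X_i^\top\beta,\qquad U(b,w)=E\{w(Z)Z\kappa_{12}(b)\},$$
and $U(b)=U(b,1)$. The coordinates of $Z$ are independent and symmetric with variance 2, and $\alpha^\top Z$ has sub-Gaussian norm at most $K\|\alpha\|$. Note that $ES(\zeta_i)=P(\delta=0)\le\pi$. Define
$$\omega(z)=S(z)f(z)+2\int_{-\infty}^zf^2,\qquad g=\omega(\zeta_1\wedge\zeta_2).$$
The variable $g$ is the information in a pair referred to in Section 4.2.

**LEMMA 1.** *We have $E\{\kappa_{12}(b)\mid X_1,X_2,C_1,C_2\}=\psi\{Z^\top(\beta-b)\}$, where the function $\psi$ depends on $(\zeta_1,\zeta_2)$ and has the following properties.*

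*(i) $\psi$ is nondecreasing and $2B$-Lipschitz, and $\psi(0)=0$.*

*(ii) $|\psi(a)-ga|\le Ka^2$, $0\le g\le2B$ and $Eg\ge c$. If the hazard is nondecreasing, then $g\le Eg+4B\pi$.*

*(iii) With $\psi_0(a)=2\int f(t)\{F(t)-F(t-a)\}dt$,*
$$|\psi(a)-\psi_0(a)|\le2B|a|\{S(\zeta_1)+S(\zeta_2)\}.$$

**Proof of Lemma 1.** With $a=Z^\top(\beta-b)$,
$$\kappa_{12}=I(\epsilon_2\le\zeta_2,\ \epsilon_2<\epsilon_1\wedge\zeta_1+a)-I(\epsilon_1\le\zeta_1,\ \epsilon_1<\epsilon_2\wedge\zeta_2-a).$$
This gives monotonicity and the Lipschitz bound. Put $z=\zeta_2\wedge(\zeta_1+a)$ and $\Delta(t)=F(t)-F(t-a)$. Taking expectations and integrating by parts gives
$$\psi(a)=\int_{-\infty}^z\{f(t)S(t-a)-f(t-a)S(t)\}dt=S(z)\Delta(z)+2\int_{-\infty}^zf\Delta.\tag{A.2}$$
In particular $\psi(0)=0$.

We have $|\Delta-af|\le Ba^2/2$. Also $\omega'=Sf'+f^2$ is bounded, and $z$ is within $|a|$ of $\zeta_1\wedge\zeta_2$. Hence $|\psi(a)-ga|\le Ka^2$. Clearly $0\le\omega\le2B$.

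Let $q_0=(1-\pi_0)/2$. Since $EF(\zeta_i)\ge2q_0$, the event $F(\zeta_1\wedge\zeta_2)\ge q_0$ has probability at least $q_0^2$. On this event, Markov's inequality shows that $f$ has mass at least $q_0/2$ on $(-\infty,\zeta_1\wedge\zeta_2]\cap[-2B/q_0,2B/q_0]$. By Cauchy–Schwarz, $\int_{-\infty}^{\zeta_1\wedge\zeta_2}f^2\ge q_0^3/(16B)$. Thus $Eg\ge c$, and also $\int f^2\ge c$.

If the hazard is nondecreasing, so is $\omega$, because $\omega'=S^2(f/S)'$ almost everywhere on $\{S>0\}$. Since $\omega(\infty)-\omega(z)\le2BS(z)$, we get $g\le\omega(\infty)\le Eg+4B\pi$.

For (iii), (A.2) gives $\psi_0(a)-\psi(a)=2\int_z^\infty f\Delta-S(z)\Delta(z)$. The function $\Delta$ has constant sign, so this is at most $2B|a|S(z)$ in absolute value. If $z=\zeta_2$, we are done. Otherwise interchange the two subjects. This changes the signs of $a$, $\psi$ and $\psi_0$, and replaces $z$ by $\zeta_1$. ∎

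We use the following result (Rudelson and Vershynin 2015, Theorem 1.2). If independent variables have densities bounded by $B$, then any linear combination of them with a unit coefficient vector has density bounded by $\sqrt2B$. Let $\|\alpha\|=1$, and let $E'$ be expectation under any law for which $\alpha^\top Z$ has its original distribution and $E'g\ge Eg$. For a small constant $a$,
$$E'\{g(\alpha^\top Z)^2\}\ge a^2(E'g-Ka)\ge c.\tag{A.3}$$
By Lemma 1, the function $t\mapsto\alpha^\top U(\beta-t\alpha)$ is nondecreasing and, for $t\ge0$, lies between $ct-Kt^2$ and $Kt$. Therefore
$$c\min(t,1)\le\alpha^\top U(\beta-t\alpha)\le Kt\qquad(t\ge0).\tag{A.4}$$

In every case of Theorem 2 we have $R\le L/\lambda+1$. Put
$$N=s+R^22^Rm,\qquad \nu_n=L\,2^R\sqrt{RN\log p/n}.$$
Then $|A_R\cup\mathcal D|\le N=sn^{o(1)}$ and $\nu_n=n^{o(1)}\sqrt{s\log p/n}$. By (C3),
$$\nu_n\le\sigma n^{-\tau}.\tag{A.5}$$

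**LEMMA 2.** *There is an event $\Omega$ of probability at least $1-K/L$ on which*
$$|\alpha^\top\{\widehat U(b,w)-U(b,w)\}|\le\nu_n$$
*simultaneously for all $w$ of the form (4) with at most $R$ factors and all $b,\alpha,u_i,v_i$ supported in a common set of size $N$, with $\|\alpha\|,\|u_i\|,\|v_i\|\le1$.*

**Proof of Lemma 2.** A U-statistic is the average, over permutations of the sample, of means over $n'=\lfloor n/2\rfloor$ disjoint pairs. By Jensen's inequality and symmetrization, the expected supremum is at most
$$2E\sup\Big|\frac1{n'}\sum_{l=1}^{n'}\varsigma_l\,w(Z_l)\,\kappa_l(b)\,\alpha^\top Z_l\Big|,$$
where $l$ indexes independent pairs and the $\varsigma_l$ are random signs.

Let $\Xi^2$ be the supremum of $n'^{-1}\sum_l(\alpha^\top Z_l)^2$ over $N$-sparse unit vectors. An $n'\times N$ matrix with independent, centered, isotropic sub-Gaussian rows has norm at most $\sqrt{n'}+K(\sqrt N+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.6.1). Since $N\log p\le n$, a union bound over supports gives $E\Xi^2\le K$.

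Condition on the data and fix a support. The vector $(\kappa_l(b))_l$ is determined by the signs of $n'$ affine functions of $b$, so it takes at most $(3n)^N$ values. Replace $\alpha,u_i,v_i$ by points of a $1/n$-net of the unit ball, which can be taken of size at most $(3n)^N$. This changes the average by at most $2^R(\Xi+2R\Xi^2)/n$.

At most $p^N(3n)^{(2R+2)N}$ functions remain, each with empirical $L^2$ norm at most $2^R\Xi$. The maximal inequality for Rademacher sums bounds the expected supremum by $K2^R\sqrt{RN\log p/n}$. Markov's inequality completes the proof. ∎

The rest of the argument is deterministic on $\Omega$. Write
$$\theta_r=\beta-b_r,\qquad h_r=\|\beta_{A_r^c}\|,\qquad \mathcal E(b)=\widehat G(b)-\widehat G(\beta).$$
For $b=\beta-\theta$ supported in $A_R$, we have $\mathcal E(b)=\int_0^1\theta^\top\widehat U(\beta-t\theta)\,dt$. Lemma 2 and (A.4) give
$$c\min(\|\theta\|^2,\|\theta\|)-\nu_n\|\theta\|\le\mathcal E(b)\le K\|\theta\|^2+\nu_n\|\theta\|.\tag{A.6}$$

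In Lemmas 3, 4 and 6 we assume that $\Omega$ occurs and that $\mathcal D\not\subset A_R$. By (A.5), every $b$ supported in $A_R$ then satisfies
$$\|\beta-b\|\ge h_R\ge n^{-\tau}\ge\nu_n/\sigma.\tag{A.7}$$

**LEMMA 3.** *For $0\le t\le t'\le R$, we have $h_t\le\|\theta_t\|\le Kh_t$ and $\|\theta_{t'}\|\le Ke^{-c(t'-t)}\|\theta_t\|$.*

**Proof of Lemma 3.** By (A.7), the terms involving $\nu_n$ in (A.6) can be absorbed. Since $\mathcal E(b_t)\le\mathcal E(\beta_{A_t})\le Kh_t^2\le4K$, we obtain $\|\theta_t\|\le K$. It follows that $\mathcal E(b_t)$, $\|\theta_t\|^2$ and $h_t^2$ are within constant factors of each other.

Let $t<R$ and $V=\widehat U(b_t)$. Convexity gives $\theta_t^\top V\ge\mathcal E(b_t)$, so $\|V_{A_t\cup\mathcal D}\|\ge c\|\theta_t\|$. Pass $t+1$ adds the $m\ge s$ coordinates outside $A_t$ at which $|V_j|$ is largest. Hence $\|V_{A_{t+1}}\|\ge c\|\theta_t\|$.

Put $\alpha=V_{A_{t+1}}/\|V_{A_{t+1}}\|$. By Lemma 1(i), $U$ is $K$-Lipschitz, so for $a\ge0$,
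$$\mathcal E(b_t+a\alpha)\le\mathcal E(b_t)-a(c\|\theta_t\|-2\nu_n-Ka).$$
Taking $a$ to be a small multiple of $\|\theta_t\|$ yields $\mathcal E(b_{t+1})\le(1-c)\mathcal E(b_t)$. Iterating this proves the lemma. ∎

**LEMMA 4.** *For $t<R$, we have $h_{t+1}\le K\pi\log(e/\pi)\,h_t$.*

**Proof of Lemma 4.** Write $\theta=\theta_t$, $H=\mathcal D\setminus A_{t+1}$, $h=h_{t+1}$ and $U^0=E\{Z\psi_0(Z^\top\theta)\}$. For a unit vector $\alpha$, Lemma 1(iii) gives
$$|\alpha^\top\{U(b_t)-U^0\}|\le2B\,E\big[|\alpha^\top Z||\theta^\top Z|\{S(\zeta_1)+S(\zeta_2)\}\big]\le K\pi\log(e/\pi)\|\theta\|.$$
The last step splits the sub-exponential variable $|\alpha^\top Z||\theta^\top Z|$ at the level $K\log(e/\pi)\|\theta\|$. Let $\Delta_*$ be the right side plus $\nu_n$.

Let $M$ be the set of $m$ indices chosen by $\widehat U(b_t)$. For $j\in M\setminus\mathcal D$ we have $\theta_j=0$, and so $U^0_j=0$. There are at least $|H|$ such indices, and each outranks every index in $H$. Thus
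$$\|U^0_H\|\le\|\widehat U_H(b_t)\|+\Delta_*\le\|\widehat U_{M\setminus\mathcal D}(b_t)\|+\Delta_*\le2\Delta_*.$$

For a lower bound, put $z=\beta_H^\top Z/h$ and $y=\theta_{A_{t+1}}^\top Z$. These variables are independent and $Ez=0$, so
$$\|U^0_H\|\ge E\{z\psi_0(y+hz)\}=h\,E\Big\{z^2\int_0^1\psi_0'(y+ahz)\,da\Big\}.$$
The derivative $\psi_0'(x)=2\int f(t)f(t-x)dt$ is nonnegative and Lipschitz, with $\psi_0'(0)\ge c$. So it is at least $c$ on a fixed interval $[-2c_1,2c_1]$.

The variable $y$ is the difference of two i.i.d. variables with bounded second moment. Some interval of length $c_1$ has probability at least $c$ for each of them, so $P(|y|\le c_1)\ge c$. Since $h\le2$, $Ez^2=2$ and $Ez^4\le K$,
$$\|U_H^0\|\ge ch\,E\big[z^2\min\{1,c_1/(2|z|)\}\big]\ge ch.$$
Hence $ch\le2\Delta_*$. Lemma 3 and $\nu_n\le\sigma h$ complete the proof. ∎

**LEMMA 5.** *Let $\mathcal T=\{t_1<\cdots<t_k\}$ be $r$-admissible with $r\le R$, and let $w=w_{\mathcal T}$. Then $E_w(\cdot)=E\{w(Z)\,\cdot\}$ is expectation under a probability law, and the following hold under that law.*

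*(i) $Z_{A_r^c}$ has its original distribution.*

*(ii) If $\alpha$ is orthogonal to $v_1,\ldots,v_k$, then $\alpha^\top Z$ has sub-Gaussian norm at most $K\|\alpha\|$.*

*(iii) For every $\alpha$, its sub-Gaussian norm is at most $K\sqrt L\|\alpha\|$.*

**Proof of Lemma 5.** The vector $u_i$ is supported in $A_{t_i+1}$, and $v_i$ is supported in $J_i=A_{t_i+\ell}\setminus A_{t_i+1}$. The blocks $J_i$ are disjoint. Reveal the coordinates of $Z$ in the order in which they were retained, treating each $J_i$ as one step, and then reveal the others.

By symmetry, the $i$th factor of $w$ has conditional mean one given the coordinates before $J_i$. Hence $Ew=1$. Under the new law and given the past, the block $J_i$ has density $1-\chi(u_i^\top Z)\chi(v_i^\top Z)\le2$ with respect to its original law. Every other coordinate has its original law given the past. This proves (i).

Let $\|\alpha\|=1$. Because the conditional density is at most 2, the increment $\alpha_{J_i}^\top Z$ has conditional sub-Gaussian norm at most $K\|\alpha_{J_i}\|$. Multiplying conditional moment generating functions shows that $\alpha^\top Z-\sum_i\mu_i$ has sub-Gaussian norm at most $K$, where
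$$\mu_i=-\chi(u_i^\top Z)\,E\{\alpha_{J_i}^\top Z\,\chi(v_i^\top Z)\}$$
is the conditional mean of the increment. In general $\sum_i|\mu_i|\le K\sum_i\|\alpha_{J_i}\|\le K\sqrt L$, which gives (iii).

If $\alpha^\top v_i=0$, then $E(\alpha_{J_i}^\top Z\cdot v_i^\top Z)=0$. Since $\chi$ is linear on $[-\Lambda,\Lambda]$, it follows that $|\mu_i|\le Ke^{-c\Lambda^2}\le1/L$. This gives (ii). ∎

The next lemma is the main step. It says that a pass which leaves much of the remaining signal undiscovered yields a weight with more information.

**LEMMA 6.** *Let $e^{-\lambda^2}/L\le\rho\le1$ and $\ell\le t\le R-\ell$, and suppose $h_{t+1}\ge\rho h_t$. Let $\mathcal T$ be $t$-admissible, and put $w=w_{\mathcal T}$ and $w'=w_{\mathcal T\cup\{t\}}$. If $E_wg\ge Eg$, then*
$$E_{w'}g\ge E_wg+c\rho/\Lambda^2.$$

**Proof of Lemma 6.** Write $\theta=\theta_t$, $H=\mathcal D\setminus A_{t+1}$, $h=h_{t+1}$ and $\Gamma=E_w(gZZ^\top)$. Let $v_1,\ldots,v_k$ be the directions belonging to $\mathcal T$, and put
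$$\bar v=\frac{\beta_H}{h},\qquad \bar u=\Big(I-\sum_{i\le k}v_iv_i^\top\Big)\frac{\theta_{A_{t+1}}}{\|\theta\|}.$$
By Lemma 3 and the choices of $\ell$ and $\sigma$,
$$\|\theta\|\le\sigma,\qquad\|\theta_{t+\ell}\|\le\sigma\|\theta\|,\qquad h\ge c\rho\|\theta\|,\qquad L^2\sigma=o(\rho^2).\tag{A.8}$$

*The missed direction has small scores.* Let $b$ be $b_t$ or $b_t+\sigma v_i$, and let $M$ be the set of $m$ indices chosen by $\widehat U(b,w)$ in pass $t+1$. Lemmas 1(i), 2 and 5(iii), together with (A.7), give $\|\widehat U_M(b,w)\|\le KL\|\beta-b\|$. No index of $H$ was chosen, so
$$\|\widehat U_H(b,w)\|\le\sqrt{s/m}\,\|\widehat U_M(b,w)\|\le KL\sigma\|\beta-b\|.$$
By Lemma 2 and (A.7), a bound of the same form holds for $|\bar v^\top U(b,w)|$. Lemmas 1(ii) and 5 also give
$$|\bar v^\top\{U(b,w)-\Gamma(\beta-b)\}|\le KE_w\big[|\bar v^\top Z|\{Z^\top(\beta-b)\}^2\big]\le KL\|\beta-b\|^2.$$
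Since $\|\beta-b\|\le2\sigma$, we conclude that $|\bar v^\top\Gamma(\beta-b)|\le KL\sigma\|\beta-b\|$. Applying this at $b_t$ and at $b_t+\sigma v_i$, and subtracting, we obtain
$$|\bar v^\top\Gamma\theta|\le KL\sigma\|\theta\|,\qquad|\bar v^\top\Gamma v_i|\le KL\sigma\quad(i\le k).\tag{A.9}$$

*Small scores force a negative cross moment.* By Lemma 5(i) and (A.3), $\bar v^\top\Gamma\bar v\ge c$. Substitute
$$\theta=h\bar v+\|\theta\|\bar u+\sum_{i\le k}(v_i^\top\theta)v_i$$
into the first bound of (A.9). The second bound and (A.8) then give
$$\bar v^\top\Gamma\bar u\le-c\,h/\|\theta\|+KL^2\sigma\le-c\rho.\tag{A.10}$$

*The new factor uses this moment.* Let $u$ and $v$ be the vectors (3) for the new element $t$. They are computed from $\hat\theta=\theta-\theta_{t+\ell}$ in the same way as $\bar u$ and $\bar v$ are computed from $\theta$. By (A.8),
$$\|u-\bar u\|+\|v-\bar v\|\le K\sigma/\rho=o(\rho).$$
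All four vectors are orthogonal to $v_1,\ldots,v_k$. So Lemma 5(ii) and (A.10) give $v^\top\Gamma u\le-c\rho$. Lemma 5(ii) also gives
$$E_w\big|(u^\top Z)(v^\top Z)-\Lambda^2\chi(u^\top Z)\chi(v^\top Z)\big|\le Ke^{-c\Lambda^2}=o(\rho).$$
Therefore
$$E_{w'}g-E_wg=-E_w\{g\,\chi(u^\top Z)\chi(v^\top Z)\}\ge c\rho/\Lambda^2.\qquad∎$$

### Proof of Theorem 2

The bound on $|A_R|$ was noted before Lemma 2. If $\mathcal D\subset A_R$, then $\mathcal E(b_R)\le0$, and (A.6) gives $\|b_R-\beta\|\le K\nu_n$ on $\Omega$. It remains to show that $\mathcal D\subset A_R$ on $\Omega$.

*Case (iii).* For each $j$, the variable $Y-\beta_jx_j$ is independent of $(x_j,C)$ and satisfies (C2) with $B+2$ in place of $B$. Apply (A.4) to this one-covariate model. It gives $|U_j(0)|\ge cn^{-\tau}$ for $j\in\mathcal D$, and $U_j(0)=0$ otherwise. By (A.5), every active index outranks every inactive index in the first pass.

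*Cases (i) and (ii).* Suppose that $\mathcal D\not\subset A_R$. We derive two upper bounds on $R$.

First, Lemma 4 gives $n^{-\tau}\le h_R\le2\{K\pi\log(e/\pi)\}^R$. Hence
$$R\le\{1+o(1)\}\frac{\tau L}{\log(1/\pi)}\qquad\text{if }\log(1/\pi)>\lambda.\tag{A.11}$$

Second, let $\varpi\in[e^{-\lambda^2},1]$ be such that $g\le Eg+4B\varpi$. By Lemma 1(ii), we may always take $\varpi=1$. We may take $\varpi=\pi$ if the hazard is nondecreasing and $\log(1/\pi)\le\lambda^2$. Put $\rho=\varpi\lambda^{10}/L$, and call $t<R$ *slow* if $h_{t+1}\ge\rho h_t$.

From the slow indices in $[\ell,R-\ell]$, greedily choose $t_1<\cdots<t_k$ at least $\ell$ apart. The total number of slow indices is then at most $(k+2)\ell$. Apply Lemma 6 successively to $t_1,\ldots,t_k$, starting from $\mathcal T=\emptyset$. The final weight $w$ satisfies
$$ck\rho/\Lambda^2\le E_wg-Eg\le4B\varpi.$$
So the number of slow indices is at most $K\varpi\ell\Lambda^2/\rho+2\ell\le KL/\lambda^3$. Since $h_t$ is nonincreasing,
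$$n^{-\tau}\le h_R\le2\rho^{R-KL/\lambda^3}.$$
We have $\log(1/\rho)=\{1-o(1)\}\log(L/\varpi)$ and $\log(L/\varpi)\le2\lambda^2$. It follows that
$$R\le\{1+o(1)\}\frac{\tau L}{\log(L/\varpi)}.\tag{A.12}$$

In case (i), use (A.12) with $\varpi=\pi$ if $\log(1/\pi)\le\lambda^2$, and (A.11) otherwise. Either bound gives $R\le\{1+o(1)\}r_n$. In case (ii), use (A.12) with $\varpi=1$ if $\log(1/\pi)\le\lambda$, and (A.11) otherwise. In both cases the bound contradicts the choice of $R$. Hence $\mathcal D\subset A_R$ on $\Omega$. ∎
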